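\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\up}{\mathsf{u}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\ket}[1]{|#1\rangle}
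\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\vspan}{span}

\begin{document}

\title{Positivity of the Zero-Error Capacities\\of a Quantum Channel is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Whether a classical channel has any zero-error capacity can be read off
  from a single use. Superactivation shows that this test fails for
  quantum channels. We prove that no test can replace it: it is
  undecidable whether a memoryless quantum channel has positive
  zero-error classical capacity $C_0$, and likewise for the zero-error
  quantum capacity $Q_0$. The channels are specified exactly, by Kraus
  operators with rational real and imaginary parts, and their finite
  input dimension $d$ is allowed to vary. The problem stays undecidable
  under the promise that either $C_0=0$ or $Q_0\geq\log_2 d-3$.
  Superactivation is itself undecidable. From any Turing machine we
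  compute two channels, each with $C_0=0$, whose joint channel has
  $C_0=0$ if the machine runs forever, and has $Q_0$ within six qubits of
  the noiseless value if it halts. The proof uses a $p$-adic valuation to
  turn any two inputs with orthogonal outputs, on any number of uses,
  into an algebraic variety, from which we recover a halting computation.
\end{abstract}

\section{Introduction}
The first thing to ask about a noisy channel is whether it is of any use
at all. In Shannon's zero-error theory~\cite{Shannon}, where the receiver
must never make a mistake, this question is easy even though the capacity
is very hard to calculate. A classical channel has positive zero-error
capacity exactly when two of its input symbols cannot be confused. If
every pair of symbols can be confused, then so can every pair of strings.

Entangled inputs destroy this argument. Duan~\cite{Duan} found a quantum
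channel that cannot send a bit perfectly in one use, but can in two.
Cubitt, Chen and Harrow~\cite{CCH} showed that two channels whose
zero-error classical capacity $C_0$ vanishes can have positive capacity
together. Cubitt and Smith~\cite{CS} proved an extreme form of this
\emph{superactivation}, in which the joint channel even has positive
zero-error quantum capacity $Q_0$.

The difficult step in the last two results is to show that $C_0=0$, since
all entangled inputs to arbitrarily many uses must be ruled out. This
amounts to a property of subspaces called \emph{strong unextendibility}.
Refs.~\cite{CCH,CS} establish it for almost every member of a suitable
family, by showing that the exceptions lie in a countable union of proper
algebraic subsets. That argument does not say whether any given channel
is an exception. It therefore leaves open the basic problem of
recognising the channels that have no zero-error capacity.

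Here we show that this problem has no algorithmic solution. For
finite-dimensional channels given exactly by matrices with rational real
and imaginary parts, and with the dimension allowed to vary, deciding
whether $C_0>0$ is equivalent to the halting problem. So is deciding
whether $Q_0>0$. Indeed, no algorithm separates the channels with $C_0=0$
from those with $Q_0\geq\log d-3$, where $d$ is the input dimension and
logarithms are to base two. A channel of the first kind never transmits a
single bit perfectly, whilst one of the second kind is within three
qubits per use of being noiseless. We also show that it is undecidable
whether two channels, each known to have $C_0=0$, superactivate one
another in the extreme sense that their joint channel has $Q_0>0$.

Several hardness results for capacities precede ours. Beigi and
Shor~\cite{BS} proved QMA-completeness of a one-shot zero-error problem.
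An unbounded number of uses can be needed to detect $Q_0$~\cite{Shirokov}
or the usual quantum capacity~\cite{CEMOPS}, and capacities of channels
with memory are uncomputable~\cite{EPG}. Bhattacharyya, Mehta and
Zhao~\cite{BMZ}, and Douglas and Mghirbi~\cite{DM}, proved undecidability
for one-shot zero-error communication assisted by entanglement, where the
unbounded resource is the shared state. Closest to our work is Xiao's
recent proof~\cite{Xiao} that the usual quantum capacity of a memoryless
channel cannot be approximated to within one qubit. As in our
construction, the channel uses there supply the vertices of a finite
structure of unknown size. That reduction separates two rates by entropy
estimates, and the lower rate may be positive. None of these results
addresses whether the unassisted $C_0$ vanishes, which requires exact
control over every pair of input states.

We obtain this control in three steps. Suppose that two inputs to many
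uses of our channel have orthogonal outputs. First, we keep only the
$p$-adically dominant terms of the orthogonality relations. The channel
is designed so that these terms are indexed by a finite set on which a
prescribed antisymmetric polynomial has vanishing cyclic sums. Next, an
interpolation argument produces from this set an algebraic variety of
large dimension with the same property. Finally, we choose the polynomial
so that such a variety must glue some of the channel uses into a tiled
rectangle, which records a halting computation.

Section~\ref{sec:prelim} collects the standard results that we use.
Section~\ref{sec:sufficient} builds channels from polynomials, and gives
one condition for them to have no capacity and another for them to have
nearly full capacity. In Section~\ref{sec:existence} we construct
polynomials for which the halting problem determines which condition
holds, arriving at the main result, Theorem~\ref{thm:main}.
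Section~\ref{sec:conclusions} describes consequences and limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Channels}
We call a matrix \emph{rational} if its entries lie in
$\QQ(\mathrm{i})$, and a channel rational if it is given by rational
Kraus operators $E_a$. The zero-error capacities depend only on the space
\begin{equation}
  S(\cN)=\vspan\{E_a^\dagger E_b\},
\end{equation}
which satisfies $S(\cN\ox\cN')=S(\cN)\ox S(\cN')$~\cite{Duan,DSW}.

Two pure inputs have orthogonal outputs exactly when
$\bra{\varphi}S(\cN)\ket{\psi}=0$. A space $S$ of matrices, possibly
rectangular, is \emph{transitive}~\cite{DMR} if
$\bra{\varphi}S\ket{\psi}\neq0$ for all non-zero $\varphi,\psi$. Thus
$C_0(\cN)=0$ if and only if every tensor power of $S(\cN)$ is transitive.
When matrices are identified with bipartite vectors, this is strong
unextendibility.

A subspace with projector $P$ is a \emph{code} for $S$ if
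$PSP\subseteq\CC P$. The codes for $S(\cN)$ are the subspaces that $\cN$
transmits perfectly~\cite{KL}. The capacity $Q_0(\cN)$ is the supremum of
$\frac1k\log\operatorname{rank}P$ over all $k$ and all codes for
$S(\cN)^{\ox k}$. Always $0\leq Q_0\leq C_0\leq\log d$.

We need a rational version of Lemma~2 of Ref.~\cite{Duan}.
\begin{lemma}\label{lem:channel}
  Given rational matrices spanning a space $S$ with $\id\in S=S^\dagger$,
  one can compute a rational channel $\cN$ with $S(\cN)=S$.
\end{lemma}
\begin{IEEEproof}
  Take rational Hermitian matrices $H_1,\dots,H_s$ of norm less than one
  that span $S$. The positive-definite matrices $(\id\pm H_l)/(2s)$ span
  $S$ and sum to $\id$. Each equals $B^\dagger B$ for a rational
  rectangular $B$, by an $LDL^\dagger$ decomposition and the four-square
  theorem. Use these $B$ as Kraus operators, with mutually orthogonal
  output spaces.
\end{IEEEproof}

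The next fact is the usual argument for unextendible product
bases~\cite{CCH,DMR}.
\begin{lemma}\label{lem:rank-one}
  If $T$ and $S$ are transitive and $T$ is spanned by rank-one matrices,
  then $T\ox S$ is transitive.
\end{lemma}
\begin{IEEEproof}
  Given non-zero $\varphi,\psi$, contract their second factors with
  suitable vectors to obtain non-zero $\varphi_0,\psi_0$. Some
  $\ket{u}\bra{v}\in T$ has a non-zero matrix element between these. So
  $(\bra{u}\ox\id)\varphi$ and $(\bra{v}\ox\id)\psi$ are non-zero, and we
  can apply transitivity of $S$ to them.
\end{IEEEproof}
We may take for $T$ any full matrix space, such as the algebra $\cM_N$ of
$N\times N$ matrices. We may also take the space $\cM_2^0$ of traceless
$2\times2$ matrices, which is spanned by $\ket0\bra1$, $\ket1\bra0$ and
$\ket+\bra-$, and has orthogonal complement $\CC\id$.

\subsection{Algebraic Geometry}
Throughout, $p\equiv1\pmod4$ is a prime and $\KK$ is an algebraic closure
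of $\FF_p$. Write $p=\pi\bar\pi$ in the Gaussian integers, and set
\begin{equation}
  t=\pi/\bar\pi,\qquad\text{so that}\qquad \bar t=t^{-1}.
\end{equation}
The $\pi$-adic valuation extends to a valuation
$\nu:\overline{\QQ}\to\QQ\cup\{\infty\}$ with residue field $\KK$, and
$\nu(t)=1$.

A \emph{variety} will mean an irreducible affine algebraic set over
$\KK$. We use the standard results on dimensions of fibres, and the
following facts about a variety $W$ with coordinate ring $\KK[W]$ and
function field $\LL$~\cite{Eisenbud}. The coordinate ring of $W^3$ is
$\KK[W]^{\ox3}$. The differentials of $\LL$ over $\KK$ form an
$\LL$-vector space of dimension $\dim W$, spanned by the differentials of
the coordinates. Its dual is the space of $\KK$-derivations of $\LL$.

Our interpolation argument rests on a classical lemma, valid in every
characteristic (see Ref.~\cite{Wiebe} or Section~2.3 of Ref.~\cite{BH}).
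\begin{lemma}\label{lem:wiebe}
  Let $f_1,\dots,f_N\in\KK[\eta_1,\dots,\eta_N]$ have an isolated common
  zero $\delta$, and let $\cA$ be the local ring at $\delta$ modulo
  $(f_1,\dots,f_N)$. If $f_l=\sum_e b_{le}(\eta_e-\delta_e)$ with
  polynomials $b_{le}$, then $\det(b_{le})\neq0$ in $\cA$.
\end{lemma}

We also use the Rado--Horn theorem~\cite{Edmonds}: a finite set of
vectors is a union of $c$ linearly independent sets, provided that every
subspace of dimension $s$ contains at most $cs$ of the vectors.

\subsection{Tilings}
A \emph{Wang tile} is a unit square with coloured sides. Tiles may be
translated but not rotated, and adjacent sides must have the same colour.
One colour is called white. A \emph{white rectangle} is a non-empty tiled
rectangle whose boundary is entirely white.

From a Turing machine one can compute a finite tile set that admits a
white rectangle if and only if the machine halts. This follows from the
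reduction of halting to Post's correspondence problem and Lemma~3.2 of
Ref.~\cite{Yang}, after cutting the tiles there into unit squares joined
by new colours. We may assume that no tile is entirely white, since a set
containing such a tile can be replaced by two tiles that form a white
domino.

\section{Sufficient Conditions for Zero and for Nearly Full Capacity}
\label{sec:sufficient}
In this section we reduce both sides of the problem to statements about
polynomials. For an antisymmetric function $A$ of two arguments, write
\begin{equation}
  A[\xi,\eta,\zeta]=A(\xi,\eta)+A(\eta,\zeta)+A(\zeta,\xi).
\end{equation}
This cyclic sum vanishes whenever $A(\xi,\eta)$ has the form
$f(\xi)-f(\eta)$.

\begin{definition}\label{def:system}
  A \emph{kernel system} consists of positive integers $R\leq n$ and
  $\Delta$, a prime $p\equiv1\pmod 4$ with $p>4n\Delta+1$, and a finite
  set $J$ of \emph{labels}. Each label $j$ is either \emph{ordinary},
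  with \emph{budget} $\rho_j=R$, or a \emph{start}, with budget
  $\rho_j=R-1$. It carries a finite list of \emph{terms}
  $\tau=(\sigma_\tau,\alpha_\tau,\beta_\tau)$, where $\sigma_\tau=\pm1$
  and $\alpha_\tau,\beta_\tau$ are polynomials over $\FF_p$ in $n$
  coordinates, of degree at most $\Delta$. Its \emph{kernel} is
  \begin{equation}
    \Omega_j(\xi,\eta)=\sum_\tau\sigma_\tau
    \bigl(\alpha_\tau(\xi)\beta_\tau(\eta)
         -\beta_\tau(\xi)\alpha_\tau(\eta)\bigr).
  \end{equation}
\end{definition}

The sender will choose a label for each use of the channel. The next two
definitions concern a sequence of labels $j_1,\dots,j_k$, in which
repetitions are allowed.

\begin{definition}\label{def:safe}
  A variety $W\subseteq(\KK^n)^k$ is \emph{isotropic} for
  $j_1,\dots,j_k$ if
  \begin{equation}\label{eq:isotropic}
    \sum_{i=1}^k\Omega_{j_i}[\xi_i,\eta_i,\zeta_i]=0
  \end{equation}
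  for all $\xi,\eta,\zeta\in W$. A set of labels is \emph{safe} if, for
  every finite sequence drawn from it, every isotropic variety has
  dimension at most $\sum_i\rho_{j_i}$.
\end{definition}

\begin{definition}\label{def:network}
  A \emph{network} is a sequence $j_1,\dots,j_k$ containing exactly one
  start, together with a map from the $kn$ coordinates $(i,e)$ to a set
  $V$ of variables, such that:
  \begin{itemize}
  \item each variable is the image of at most four coordinates, exactly
    one of which has $e\leq R$;
  \item the terms of $j_1,\dots,j_k$ can be divided into pairs that have
    opposite signs and the same $(\alpha,\beta)$, regarded as polynomials
    in the variables $V$.
  \end{itemize}
\end{definition}
Note that a network has $|V|=kR>\sum_i\rho_{j_i}$.

We now attach a matrix space $S_j$ to each label. Its building block is a
register with basis $Y=\FF_p^{p+1}$. For $z\in\FF_p$, let
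$w(z)\in\{0,\dots,p-1\}$ be the integer representing $z^2$. For
$u,v\in Y$ define the integer
\begin{equation}\label{eq:h0}
  h_0(u,v)=\sum_{a<b}\bigl(w(u_a+v_b)-w(u_b+v_a)\bigr).
\end{equation}
Then $h_0(v,u)=-h_0(u,v)$. Since there are $p+1$ entries, some pair $a<b$
has $u_a-v_a=u_b-v_b$. Take the lexicographically first such pair, and
let $\iota_{u,v}(\alpha,\beta)\in Y$ have $\alpha$ in entry $a$, $\beta$
in entry $b$, and zeros elsewhere. The map $\iota_{u,v}=\iota_{v,u}$
depends only on $u-v$.

The space $S_j$ acts on a Hilbert space with basis
\begin{equation}
  X_j=\FF_p^n\times\prod_\tau Y,
\end{equation}
with one register for each term of $j$. Write $x=(x_*,(x_\tau)_\tau)$ for
its elements, and put
\begin{equation}
  h_j(x,y)=\sum_\tau\sigma_\tau h_0(x_\tau,y_\tau).
\end{equation}
The \emph{position} of a pair $(x,y)$ is $\xi=(x_*+y_*)/2\in\FF_p^n$. We
move the pair to position $\eta$ by adding to both $x$ and $y$ the vector
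$z$ with $z_*=\eta-\xi$ and
\begin{equation}\label{eq:move}
  z_\tau=\iota_{x_\tau,y_\tau}
  \bigl(\alpha_\tau(\eta)-\alpha_\tau(\xi),\,
        \beta_\tau(\eta)-\beta_\tau(\xi)\bigr).
\end{equation}
Moves preserve $x-y$, so moving to $\eta$ and then to $\zeta$ is the same
as moving to $\zeta$. They therefore partition $X_j\times X_j$ into
\emph{cells} $c=\{(x^\xi,y^\xi):\xi\in\FF_p^n\}$, each containing one
pair at every position.

Represent the coordinates of $\xi$ by integers in $\{0,\dots,p-1\}$, and
let
\begin{equation}
  \chi(\xi)=\prod_{e=1}^R(-1)^{\xi_e}\binom{p-1}{\xi_e}.
\end{equation}
This integer is congruent to $1$ modulo $p$. Call $m\in\NN^n$
\emph{admissible} for $j$ if at most $\rho_j$ of its entries exceed
$n\Delta$. We define $S_j$ to be the span of the rational matrices
\begin{equation}\label{eq:generators}
  G_{c,m}=\sum_{\xi}\chi(\xi)\,\xi^m\,t^{h_j(x^\xi,y^\xi)}\,
          \ket{x^\xi}\bra{y^\xi},
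\end{equation}
where $c$ is a cell, $m$ is admissible, and $\xi^m=\prod_e\xi_e^{m_e}$.
By interpolation, exponents less than $p$ suffice, so a spanning set can
be computed.

\begin{lemma}\label{lem:operator-system}
  Every $S_j$ is closed under adjoints. If $j$ is ordinary, then
  $\id\in S_j$.
\end{lemma}
\begin{IEEEproof}
  Exchanging $x$ with $y$ takes a cell $c$ to a cell $c'$, preserves
  positions and negates $h_j$. Since $\bar t=t^{-1}$, we get
  $G_{c,m}^\dagger=G_{c',m}$. The diagonal $x=y$ is a union of cells, and
  $h_j$ vanishes on it. The function $1/\chi$ agrees with a polynomial in
  $\xi_1,\dots,\xi_R$, all of whose monomials are admissible when
  $\rho_j=R$. Summing over the diagonal cells gives $\id$.
\end{IEEEproof}

The purpose of the function~\eqref{eq:h0} is that, within each cell, it
is antisymmetric in the positions up to terms depending on one position
only.

\begin{lemma}\label{lem:cell}
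  For each cell there are integer-valued functions $A,f,g$ such that
  \begin{equation}\label{eq:cell}
    h_j(x^\xi,y^\eta)=A(\xi,\eta)+f(\xi)+g(\eta),
  \end{equation}
  where $A$ is antisymmetric and
  $A[\xi,\eta,\zeta]\equiv2\Omega_j[\xi,\eta,\zeta]\pmod p$.
\end{lemma}
\begin{IEEEproof}
  It suffices to treat one term $(+1,\alpha,\beta)$. Throughout the cell
  the selected pair $a<b$ is the same, and the registers are
  $u+\iota(\alpha(\xi),\beta(\xi))$ and
  $v+\iota(\alpha(\eta),\beta(\eta))$ for fixed $u,v$. By the choice of
  the pair, $u_a+v_b$ and $u_b+v_a$ have a common value $s$. Every
  summand of~\eqref{eq:h0} other than the one for $(a,b)$ depends on at
  most one of $\xi,\eta$. The summand for $(a,b)$ is
  \begin{equation*}
    A(\xi,\eta)=w\bigl(s+\alpha(\xi)+\beta(\eta)\bigr)
               -w\bigl(s+\beta(\xi)+\alpha(\eta)\bigr),
  \end{equation*}
  which is antisymmetric over the integers. Modulo $p$ it equals
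  \begin{equation*}
    2\bigl(\alpha(\xi)\beta(\eta)-\beta(\xi)\alpha(\eta)\bigr)
    +\mu(\xi)-\mu(\eta),
  \end{equation*}
  with $\mu=(s+\alpha)^2-(s+\beta)^2$. The last two terms drop out of
  cyclic sums.
\end{IEEEproof}

We can now take the first step in analysing arbitrary entangled inputs.
For a sequence of labels, call $m=(m_1,\dots,m_k)\in(\NN^n)^k$ admissible
if each $m_i$ is admissible for $j_i$.

\begin{lemma}\label{lem:valuation}
  Suppose $S_{j_1}\ox\dots\ox S_{j_k}$ is not transitive. Then there is a
  function $F:(\FF_p^n)^k\to\KK$ with non-empty support $D$, such
  that~\eqref{eq:isotropic} holds for all $\xi,\eta,\zeta\in D$, and
  \begin{equation}\label{eq:moments}
    \sum_\xi F(\xi)\,\xi^m=0\quad\text{for every admissible }m.
  \end{equation}
\end{lemma}
\begin{IEEEproof}
  After conjugating one vector, we have non-zero $\varphi,\psi$ with
  $\sum_{x,y}\varphi(x)G_{xy}\psi(y)=0$ for every $G$ in the tensor
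  product. These equations have algebraic coefficients, so by the
  Nullstellensatz we may take $\varphi,\psi$ to have entries in
  $\overline\QQ$. Put $h=\sum_ih_{j_i}$ and
  \begin{equation*}
    z(x,y)=\varphi(x)\psi(y)\,t^{h(x,y)}.
  \end{equation*}
  Rescale $\varphi$ so that the minimum of $\nu(z(x,y))$ over \emph{all}
  pairs $(x,y)$ is zero.

  Choose a product of cells $\{(x^\xi,y^\xi):\xi\in(\FF_p^n)^k\}$ that
  contains a minimising pair. Let $F(\xi)$ be the residue of
  $z(x^\xi,y^\xi)$ in $\KK$. Its support $D$ is non-empty. The tensor
  products of the matrices~\eqref{eq:generators} on these cells give
  \begin{equation*}
    \sum_\xi z(x^\xi,y^\xi)\,\xi^m\prod_i\chi(\xi_i)=0,
  \end{equation*}
  and taking residues proves~\eqref{eq:moments}.

  Now compare the mixed pairs $(x^\xi,y^\eta)$. By Lemma~\ref{lem:cell},
  for $\xi,\eta\in D$ we have
  \begin{equation*}
    \nu\bigl(z(x^\xi,y^\eta)\bigr)=A(\xi,\eta)+f'(\xi)+g'(\eta).
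  \end{equation*}
  Here $A$ is the sum of the antisymmetric functions for the $k$ cells,
  and $f',g'$ include the finite valuations of $\varphi(x^\xi)$ and
  $\psi(y^\eta)$. Setting $\eta=\xi$ shows that $g'=-f'$ on $D$. The
  right-hand side is therefore antisymmetric in $\xi,\eta$. The left-hand
  side is non-negative, so both vanish. Hence $A[\xi,\eta,\zeta]=0$ on
  $D^3$, and reducing modulo the odd prime $p$
  gives~\eqref{eq:isotropic}.
\end{IEEEproof}

The second step passes from this finite set to a variety. The idea is
that, if all the relevant varieties were small, then a combination of
admissible monomials would single out one point of $D$, which
contradicts~\eqref{eq:moments}. The polynomial that does this is a
B\'ezoutian, as in the duality theory of Scheja and Storch~\cite{SS}.

\begin{lemma}\label{lem:variety}
  If $j_1,\dots,j_k$ belong to a safe set, then
  $S_{j_1}\ox\dots\ox S_{j_k}$ is transitive.
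\end{lemma}
\begin{IEEEproof}
  Suppose not, and take $F$ and $D$ from Lemma~\ref{lem:valuation}. Let
  $\cP$ be the space of polynomials over $\KK$ that vanish on $D$ and
  have the form $\sum_if_i(\xi_i)$ with $\deg f_i\leq\Delta$. Let
  $Z\subseteq(\KK^n)^k$ be their common zero set. With two of its three
  arguments fixed, the left-hand side of~\eqref{eq:isotropic} has this
  form in the third. Extending one argument at a time from $D$ to $Z$, we
  see that~\eqref{eq:isotropic} holds on $Z^3$.

  For $I\subseteq\{1,\dots,k\}$, let $Z_I$ consist of those $\xi\in Z$
  with $\xi_i\in\FF_p^n$ for all $i\notin I$. On an irreducible component
  of $Z_I$ the coordinates outside $I$ are constant, so the component is
  isotropic for the labels indexed by $I$. Safety gives
  \begin{equation}\label{eq:ZI}
    \dim Z_I\leq\sum_{i\in I}\rho_{j_i}.
  \end{equation}

  We next cut $Z$ down to a finite set. Let $g(\xi_i)\in\KK^n$ have
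  entries $\xi_{i,e}^p-\xi_{i,e}$. Consider the pairs $(\xi,\Lambda)$ in
  which $\xi\in Z$, each $\Lambda_i$ is a $\rho_{j_i}\times n$ matrix
  over $\KK$, and
  \begin{equation}\label{eq:cut}
    \Lambda_i\,g(\xi_i)=0\qquad(1\leq i\leq k).
  \end{equation}
  If $g(\xi_i)\neq0$ precisely for $i\in I$, then $\xi\in Z_I$,
  and~\eqref{eq:cut} imposes $\sum_{i\in I}\rho_{j_i}$ independent linear
  conditions on $\Lambda$. By~\eqref{eq:ZI}, the set of pairs has
  dimension at most that of the space of all $\Lambda$. So we can fix a
  $\Lambda$ for which $\cP$ and~\eqref{eq:cut} have finitely many common
  zeros. These zeros include $D$.

  There are $kn$ linear combinations $f_1,\dots,f_{kn}$ of these
  equations that still have finitely many common zeros. To find them,
  choose each in turn so that it does not vanish identically on any
  positive-dimensional component left by its predecessors. This is
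  possible because $\KK$ is infinite.

  For each element $f$ of a basis of $\cP$, and each equation $f$
  in~\eqref{eq:cut}, use divided differences to write
  \begin{equation}\label{eq:divided}
    f(\xi)-f(\eta)=\sum_{i,e}B^f_{i,e}(\xi,\eta)\,(\xi_{i,e}-\eta_{i,e}).
  \end{equation}
  For $f\in\cP$, the entry $B^f_{i,e}$ involves only $\xi_i,\eta_i$ and
  has degree less than $\Delta$. For each of the $\rho_{j_i}$
  equations~\eqref{eq:cut} belonging to $i$, the row $B^f$ is supported
  on the columns $(i,e)$ with that $i$, and $B^f_{i,e}$ involves only
  $\xi_{i,e},\eta_{i,e}$. Extend these rows linearly to
  $f_1,\dots,f_{kn}$, obtaining a square matrix $B(\xi,\eta)$.

  By multilinearity, $\det B$ is a linear combination of determinants
  formed from distinct original rows. In any term of such a determinant,
  at most $\rho_{j_i}$ of the $n$ columns belonging to $i$ take their
  entry from~\eqref{eq:cut}. Each of these entries involves only one
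  coordinate of $\xi_i$. The other columns contribute total degree at
  most $n\Delta$ in $\xi_i$. So every monomial in $\xi$ that occurs in
  $\det B$ is admissible, and~\eqref{eq:moments} gives the polynomial
  identity
  \begin{equation}\label{eq:bezout}
    \sum_{\xi\in D}F(\xi)\det B(\xi,\eta)=0.
  \end{equation}

  Fix $\delta\in D$, and read~\eqref{eq:bezout} in the ring $\cA$ of
  Lemma~\ref{lem:wiebe}. For $\xi\in D$, equation~\eqref{eq:divided}
  becomes $B(\xi,\eta)(\xi-\eta)=0$. Multiplying by the adjugate shows
  that $\det B(\xi,\eta)$ annihilates every entry of $\xi-\eta$. If
  $\xi\neq\delta$, one of these entries is a unit of $\cA$, so the
  determinant is zero. If $\xi=\delta$, it is non-zero by
  Lemma~\ref{lem:wiebe}. Since $F(\delta)\neq0$, this
  contradicts~\eqref{eq:bezout}.
\end{IEEEproof}

In the opposite direction, a network tells the sender which entangled
state to prepare.

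\begin{lemma}\label{lem:network}
  For every network there is a non-zero vector $\omega$ with
  $\bra{\omega}S_{j_1}\ox\dots\ox S_{j_k}\ket{\omega}=0$.
\end{lemma}
\begin{IEEEproof}
  Let $\cC\subseteq\prod_iX_{j_i}$ consist of those $x$ in which paired
  terms have equal registers, and the entries of the components $(x_i)_*$
  agree whenever their coordinates map to the same variable. Put
  $\ket\omega=\sum_{x\in\cC}\ket{x}$.

  Fix cells $c_i$ and admissible exponents $m_i$. The expectation of
  $\bigotimes_iG_{c_i,m_i}$ is a sum over the pairs $(x,y)\in\cC^2$ with
  $(x_i,y_i)\in c_i$ for all $i$. We may assume that there is such a
  pair. Each one is determined by its positions, which come from an
  assignment in $\FF_p^V$. Every assignment occurs, because the
  moves~\eqref{eq:move} from one assignment to another change paired
  registers in the same way. Moreover $\sum_ih_{j_i}(x_i,y_i)=0$, since
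  paired terms have opposite signs. The expectation is therefore
  \begin{equation}
    \prod_{v\in V}\;\sum_{s=0}^{p-1}(-1)^s\binom{p-1}{s}s^{m(v)},
  \end{equation}
  where $m(v)$ is the sum of the exponents of the coordinates that map to
  $v$. At most $\sum_i\rho_{j_i}<|V|$ exponents exceed $n\Delta$, so some
  $v$ has $m(v)\leq4n\Delta<p-1$. Its factor is a finite difference of
  order $p-1$ of a polynomial of lower degree, and vanishes.
\end{IEEEproof}

It remains to assemble the spaces $S_j$ into a channel. To make the rate
large we include a version of a channel of Duan~\cite{Duan}, which has no
zero-error capacity by itself but transmits a large system when given one
noiseless qubit.

\begin{theorem}\label{thm:conditions}
  Given a kernel system, a set $J'\subseteq J$ and an integer $d_0$, one
  can compute a rational channel $\cN_{J'}$ of input dimension at least
  $d_0$, with the following properties. Let
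  $\cN=\cN_{J_1}\ox\dots\ox\cN_{J_s}$ have input dimension $d$.
  \begin{itemize}
  \item If $J_1\cup\dots\cup J_s$ is safe, then $C_0(\cN)=0$.
  \item If there is a network with labels in $J_1\cup\dots\cup J_s$, then
    $Q_0(\cN)\geq\log d-3s$.
  \end{itemize}
\end{theorem}
\begin{IEEEproof}
  Define the spaces
  \begin{subequations}
  \begin{align}
    T_j&=S_j&&\text{for ordinary }j\in J',\\
    T_j&=\cM_2\ox S_j+\CC\id&&\text{for a start }j\in J',\\
    T_*&=\cM_N\ox\cM_2^0+\CC\id.
  \end{align}
  \end{subequations}
  The input space of $\cN_{J'}$ is the direct sum of the spaces on which
  these act. Choose $N\geq d_0$ even, and large enough that the total
  dimension is at most $4N$. Let $S(\cN_{J'})$ consist of all matrices
  whose diagonal blocks lie in the respective spaces $T_j$ and $T_*$,
  with the off-diagonal blocks unrestricted. By
  Lemmas~\ref{lem:operator-system} and~\ref{lem:channel}, we can compute
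  such a channel.

  For the first claim, take two non-zero inputs to a tensor power of
  $\cN$. Each has a non-zero component in some tensor product of
  summands. The matrices of $S(\cN)^{\ox k}$ supported between these two
  components include a tensor product of full matrix spaces, copies of
  $\cM_2^0$, and spaces $S_j$ with labels in the safe set. This product
  is transitive by Lemmas~\ref{lem:variety} and~\ref{lem:rank-one}. So
  the outputs are not orthogonal.

  For the second claim, use $\cN$ once for each label $j_i$ of the
  network, selecting the summand $j_i$ in one factor and a fixed pure
  state in any others. The single start comes with an extra qubit. By
  Lemma~\ref{lem:network}, $\CC^2\ox\omega$ is a code for
  $\bigotimes_iT_{j_i}$: a product operator whose start factor lies in
  $\cM_2\ox S_j$ compresses to zero, and one whose start factor is $\id$
  compresses to a scalar.

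  Now suppose that a space $S$ has a code of even dimension $K$, which we
  identify with $\CC^{K/2}\ox\CC^2$. Place its last qubit in a maximally
  entangled state with the qubit of $T_*$, leaving $\CC^{K/2}\ox\CC^N$
  free. Since $S$ compresses to scalars, and traceless operators have
  zero expectation on half of a maximally entangled state, this is a code
  for $S\ox T_*$. Its dimension $KN/2$ is again even. As $N/2$ is at
  least one eighth of the input dimension of $\cN_{J'}$, every further
  use of $\cN$ multiplies the code dimension by at least $d/8^s$. Letting
  the number of uses grow proves the claim.
\end{IEEEproof}

\section{Existence of Undecidable Instances}\label{sec:existence}
We now turn a tile set into a kernel system that contains a network when
there is a white rectangle, and is safe otherwise. Coordinates will sit
at the corners of squares, and isotropy will force the squares to share
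their sides. The dimension of an isotropic variety is then largest when
the squares close up into a flat surface. Any defect costs more dimension
than is gained from the reduced budget of a start.

A label is a tile in which some subset of the white sides are declared to
be \emph{walls}. It is a start if its left and bottom sides are both
walls. The \emph{type} of a vertical side records that it is vertical,
its colour, whether it is a wall, whether the bottom of the tile is a
wall, and whether the top is a wall. The type of a horizontal side is
defined in the same way, using the left and right of the tile. Right and
top sides have sign $+1$, and left and bottom sides have sign $-1$.

Each label stands for $20$ separate \emph{squares}, all copies of its
tile with the same walls. A square has corners $\NE,\NW,\SE,\SW$, and
each corner has $21$ coordinates, with indices $1,\dots,21$. We list the
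coordinates of the $\NE$ corners first, and take
\begin{equation}
  n=1680,\qquad R=420.
\end{equation}
A side thus carries $42$ coordinates $z_1,\dots,z_{42}$. Those of the
lower corner come first on a vertical side, and those of the left corner
come first on a horizontal side.

Consider the triples $(\gamma,e,e')$ in which $\gamma$ is a type and
$e\neq e'$ lie in $\{1,\dots,42\}$. Let $E$ be $16$ times their number,
and assign to them the distinct values $m_0=0,16,\dots,E-16$. Put
\begin{equation}
  q=121(E+1),\qquad \kappa_m=10(E+1)+m.
\end{equation}
The kernel of a side of type $\gamma$ is
\begin{multline}\label{eq:side-kernel}
  \Omega_\gamma(z,z')=\sum_{e\neq e'}\sum_{a,b=0}^3
    \bigl(z_e^a+(z'_e)^a\bigr)\\
    \times(z_e-z'_e)^{q-\kappa_m}(z_{e'}-z'_{e'})^{\kappa_m},
\end{multline}
where $m=m_0(\gamma,e,e')+4a+b$. Note that $m$ determines
$(\gamma,e,e',a,b)$. Set $\Delta=q+3$, and choose a prime
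$p\equiv1\pmod4$ larger than both $2^q$ and $4n\Delta+1$.

Since $q$ is odd, $\Omega_\gamma$ is antisymmetric. Expanding it in
monomials, we fix an expression for it as a sum of polynomials
$\alpha(z)\beta(z')-\beta(z)\alpha(z')$. The terms of a label are these
pairs $(\alpha,\beta)$, taken for every side of each of its squares with
the sign of that side. This completes the kernel system, which is
computable from the tile set.

\begin{lemma}\label{lem:yes}
  If there is a white rectangle, then there is a network.
\end{lemma}
\begin{IEEEproof}
  Declare the boundary sides of the rectangle, and no others, to be
  walls. This gives one label for each tile of the rectangle, and only
  the lower left one is a start. Identify opposite boundaries to form a
  torus. Sides that meet have equal types and opposite signs. The $20$
  squares of each label give $20$ copies of this torus. Introduce $21$
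  variables at each vertex of each copy, and map the coordinates of the
  four corners there to them. Exactly one of these corners is a $\NE$
  corner. Pair the corresponding terms of sides that meet.
\end{IEEEproof}

For the converse we need to know that high powers of linear forms cannot
cancel by accident.

\begin{lemma}\label{lem:powers}
  Let $\cL$ be a finite set of pairwise non-proportional vectors, over a
  field of characteristic $p$, that is a union of five linearly
  independent sets. Suppose that $\sum_{\ell\in\cL}\ell^ag_\ell=0$ in the
  symmetric algebra, where each $g_\ell$ is homogeneous of degree $b$,
  $a\geq10(b+1)$ and $a+b<p$. Then every $g_\ell$ is zero.
\end{lemma}
\begin{IEEEproof}
  Fix $\ell_0\in\cL$. If an independent subset of
  $\cL\setminus\{\ell_0\}$ has $\ell_0$ in its span, then the expansion
  of $\ell_0$ uses at least two of its vectors. Splitting off one of them
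  gives two sets, neither of which spans $\ell_0$. So
  $\cL\setminus\{\ell_0\}$ is a union of at most ten sets that do not
  span $\ell_0$.

  For each of these sets choose a directional derivative $\partial$ that
  kills it and has $\partial\ell_0=1$. The product of the commuting
  operators $\partial^{b+1}$ kills $\ell^ag_\ell$ for every
  $\ell\neq\ell_0$. On the other hand, if $\ell_0$ divides a polynomial
  exactly $s$ times, with $1\leq s<p$, then it divides its derivative
  exactly $s-1$ times. We apply at most $a$ derivatives, so a non-zero
  $\ell_0^ag_{\ell_0}$ would survive. Hence $g_{\ell_0}=0$.
\end{IEEEproof}

Fix any labels $j_1,\dots,j_k$ and an isotropic variety $W$ for them.
Regard the $kn$ coordinates as elements of the function field $\LL$ of
$W$. We always count them separately, even if some are equal as
functions. Let $U$ be the space of differentials of $\LL$, so that
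$\dim U=\dim W$.

To apply Lemma~\ref{lem:powers}, we first discard any subspace that
contains too many coordinates. For a subspace $\Phi\subseteq U$, let
$|\Phi|$ be the number of coordinates whose differentials lie in $\Phi$.
Choose $\Phi$ to maximise $|\Phi|-5\dim\Phi$ and, subject to this, to
have the largest dimension. Comparison with the zero subspace gives
\begin{equation}\label{eq:Phi}
  \dim\Phi\leq|\Phi|/5.
\end{equation}
Call a coordinate \emph{live} if its differential is non-zero in
$U/\Phi$. By the choice of $\Phi$, every subspace of $U/\Phi$ of
dimension $s\geq1$ contains the differentials of fewer than $5s$ live
coordinates. Group the live coordinates into \emph{classes}, writing
$z\sim z'$ if their differentials are proportional in $U/\Phi$. Every
class has at most four members.

\begin{lemma}\label{lem:matching}
  Suppose that the coordinates in places $e$ and $e'$ of a side are live
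  and lie in different classes. Then some side of the same type and
  opposite sign has its coordinates in places $e$ and $e'$ in the same
  two classes, respectively.
\end{lemma}
\begin{IEEEproof}
  Let $\partial$ be a $\KK$-derivation of $\LL$. Since $q<p$, the maps
  \begin{equation*}
    z\longmapsto z(c)=\sum_{l=0}^q\frac{(c\epsilon)^l}{l!}\,\partial^lz
    \qquad(c=0,1,2)
  \end{equation*}
  are $\KK$-algebra homomorphisms from $\LL$ to
  $\LL[\epsilon]/(\epsilon^{q+1})$. Equation~\eqref{eq:isotropic} holds
  in $\KK[W]^{\ox3}$, so we may substitute these three maps into it. A
  summand of $\Omega_\gamma(z(c),z(c'))$ becomes
  \begin{equation*}
    2(c-c')^q\epsilon^q\,z_e^a\,
    (\partial z_e)^{q-\kappa_m}(\partial z_{e'})^{\kappa_m}.
  \end{equation*}
  The cyclic sum over $c=2,1,0$ produces the factor $2(2-2^q)$, which is
  non-zero in $\KK$. As $\partial$ is arbitrary and $\LL$ is infinite, we
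  obtain
  \begin{equation}\label{eq:differential}
    \sum_{\text{sides}}\sigma\sum_{e,e',a,b}
    z_e^a\,(\dd z_e)^{q-\kappa_m}(\dd z_{e'})^{\kappa_m}=0
  \end{equation}
  in the symmetric algebra of $U$, where $\sigma$ is the sign of the
  side. The same identity then holds over $U/\Phi$.

  Let $\cL\subseteq U/\Phi$ contain one differential from each class. It
  is a union of five independent sets by the Rado--Horn theorem.
  Collecting terms in~\eqref{eq:differential} gives
  \begin{equation*}
    \sum_{\ell\in\cL}\ell^{110(E+1)+1}\sum_{\ell'\in\cL}(\ell')^{10(E+1)}
    \sum_{m<E}c_m^{\ell\ell'}\ell^{E-m}(\ell')^m=0,
  \end{equation*}
  with coefficients $c_m^{\ell\ell'}\in\LL$. Apply Lemma~\ref{lem:powers}
  to the outer sum, whose cofactors have degree $11(E+1)-1$. Then apply
  it to each sum over $\ell'$, whose cofactors have degree $E$. Every
  innermost sum vanishes, so $c_m^{\ell\ell'}=0$ whenever
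  $\ell\neq\ell'$.

  Let $\gamma$ be the type of the given side, and let $\ell,\ell'$
  represent its two classes. Consider all sides of type $\gamma$ with
  $\dd z_e=\lambda\ell$ and $\dd z_{e'}=\lambda\theta\ell'$ in $U/\Phi$,
  for non-zero $\lambda,\theta\in\LL$ depending on the side. There are at
  most four, since each coordinate lies on only one side of each
  orientation. The vanishing of the coefficients says that
  \begin{equation}\label{eq:vandermonde}
    \sum\sigma\,\lambda^q\theta^{\kappa_{m_0}}
    (z_e\theta^4)^a\theta^b=0\qquad(0\leq a,b\leq3),
  \end{equation}
  where the sum is over these sides. Polynomials of degree at most three
  can single out any one of four points in a plane. So the sum of
  $\sigma\lambda^q\theta^{\kappa_{m_0}}$ vanishes over each group of
  sides with a common value of $(z_e\theta^4,\theta)$. Within a group the
  functions $z_e$ are equal, hence so are their differentials and the
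  factors $\lambda$. Thus the signs in each group sum to zero in $\LL$. A
  group has at most $4<p$ members, so it contains both signs.
\end{IEEEproof}

Call a corner \emph{rich} if it has live coordinates in two different
classes, say with indices $e,e'$. Lemma~\ref{lem:matching}, applied to
the vertical side through the corner, gives a corner with east and west
exchanged whose coordinates of indices $e,e'$ lie in the same two
classes. The horizontal side exchanges north and south instead. Repeating
this, we find four corners, one of each kind, whose coordinates of
indices $e,e'$ lie in these classes. Since a class has at most four
members, we conclude:
\begin{quote}
  $(\ast)$ The class of a live coordinate in a rich corner has exactly
  four members. They have the same index, and there is one in each kind
  of corner.
\end{quote}

Call a square \emph{perfect} if all of its coordinates are live. Its
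corners are then rich, because they each have more than four coordinates.

\begin{lemma}\label{lem:count}
  If $N_{\mathrm{imp}}$ of the $20k$ squares are imperfect, then
  $\dim W\leq420k-N_{\mathrm{imp}}/20$.
\end{lemma}
\begin{IEEEproof}
  Give weight $1/5$ to each coordinate that is not live, and divide
  weight $1$ equally among the members of each class. The classes span
  $U/\Phi$, so by~\eqref{eq:Phi} the total weight is at least $\dim W$.

  By $(\ast)$, a corner whose coordinates are all live has weight $21/4$.
  Any other rich corner has weight at most $20/4+1/5=21/4-1/20$. A corner
  that is not rich meets at most one class, so its weight is at most
  $1+21/5=21/4-1/20$. Hence a perfect square has weight $21$, and an
  imperfect one has weight at most $21-1/20$.
\end{IEEEproof}

To finish, we show that every start square is responsible for an
imperfect square of its own, unless it is the corner of a white
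rectangle.

\begin{lemma}\label{lem:no}
  The set of ordinary labels is safe, and so is the set of starts. If
  there is no white rectangle, then the set of all labels is safe.
\end{lemma}
\begin{IEEEproof}
  Write $\NE_e(s)$ for the coordinate of index $e$ in the $\NE$ corner of
  a square $s$, and similarly for the other corners. If $s$ is perfect,
  its coordinates of different indices lie in different classes, by
  $(\ast)$. Applying Lemma~\ref{lem:matching} to its right and top sides
  gives squares $\rt s$ and $\up s$ with
  \begin{subequations}
  \begin{align}
    \NW_1(\rt s)&\sim\NE_1(s),&\SW_2(\rt s)&\sim\SE_2(s),\\
    \SW_1(\up s)&\sim\NW_1(s),&\SE_2(\up s)&\sim\NE_2(s).
  \end{align}
  \end{subequations}
  The left side of $\rt s$ has the same type as the right side of $s$,
  and the bottom of $\up s$ has the same type as the top of $s$. By
  $(\ast)$, the maps $\rt$ and $\up$ are uniquely determined, and they
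  are injective on the set of perfect squares.

  If $s$, $\rt s$ and $\up s$ are all perfect, then
  $\SW_1(\up\rt s)\sim\NE_1(s)$ and $\SW_2(\rt\up s)\sim\NE_2(s)$. The
  argument preceding $(\ast)$, with indices $1,2$, shows that the $\SW$
  members of these two classes belong to the same corner. Therefore
  \begin{equation}\label{eq:commute}
    \up\rt s=\rt\up s.
  \end{equation}

  Let $s$ be a square of a start label. Its \emph{block} consists of the
  squares $\up^b\rt^as$ that can be reached by $a\geq0$ steps to the
  right followed by $b\geq0$ steps up, where every step leaves a perfect
  square across a side that is not a wall.

  A square reached in this way determines $s$, $a$ and $b$. Indeed,
  suppose $\up^b\rt^as=\up^{b'}\rt^{a'}s'$ with $b\geq b'$. Injectivity
  gives $\up^{b-b'}\rt^as=\rt^{a'}s'$. The square on the right has a
  bottom wall, because the types of vertical sides carry this information
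  along the row. A square entered by a step up has no bottom wall, so
  $b=b'$. If, say, $a\geq a'$, then $\rt^{a-a'}s=s'$ has a left wall, so
  $a=a'$ and $s=s'$. It follows that different blocks are disjoint, and
  that every such path is finite.

  Suppose that all squares of a block are perfect. Then its bottom row
  ends at a right wall, and each column ends at a top wall.
  By~\eqref{eq:commute} and induction on the height, squares at the same
  height in neighbouring columns are related by $\rt$. Their common side
  records whether their tops are walls, so all columns have the same
  height. The left and right walls likewise extend up the first and last
  columns. The block is therefore a white rectangle.

  This cannot happen if there is no white rectangle. Nor can it happen if
  all the labels are starts: the block would then be a single square, and
  no tile is entirely white. If all the labels are ordinary, there are no
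  blocks. In all three cases, each block contains an imperfect square. If
  $k_0$ of the labels $j_1,\dots,j_k$ are starts, there are $20k_0$
  disjoint blocks, and Lemma~\ref{lem:count} gives
  \begin{equation*}
    \dim W\leq420k-k_0=\sum_i\rho_{j_i},
  \end{equation*}
  as required.
\end{IEEEproof}

Combining the two sections gives our main result.

\begin{theorem}\label{thm:main}
  There is an algorithm which, given a Turing machine and an integer
  $d_0$, outputs rational channels $\cN,\cE_1,\cE_2$, of input dimensions
  $d,d_1,d_2\geq d_0$, such that:
  \begin{itemize}
  \item In all cases, $C_0(\cE_1)=C_0(\cE_2)=0$.
  \item If the machine does not halt, then $C_0(\cN)=0$ and
    $C_0(\cE_1\ox\cE_2)=0$.
  \item If the machine halts, then $Q_0(\cN)\geq\log d-3$ and
    $Q_0(\cE_1\ox\cE_2)\geq\log(d_1d_2)-6$.
  \end{itemize}
\end{theorem}
\begin{IEEEproof}
  Compute the tile set of the machine and its kernel system. Let $\cN$,
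  $\cE_1$ and $\cE_2$ be the channels of Theorem~\ref{thm:conditions} for
  the sets of all labels, ordinary labels and starts, respectively. The
  first two statements follow from Lemma~\ref{lem:no}, and the third from
  Lemma~\ref{lem:yes}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
  For rational channels of unrestricted finite input dimension $d$:
  \begin{itemize}
  \item Each of the properties $C_0>0$ and $Q_0>0$ is complete for the
    recursively enumerable sets. In particular, strong unextendibility of
    a subspace with a rational basis is undecidable.
  \item No algorithm approximates $C_0$, or $Q_0$, with error less than
    $\frac12(\log d-3)$ for all channels with $d>8$.
  \item No computable function of the channel bounds the number of uses
    needed to send one bit perfectly, when this is possible.
  \end{itemize}
\end{corollary}
\begin{IEEEproof}
  For fixed $k$, whether $k$ uses can send a bit or a qubit perfectly is
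  a statement in the first-order theory of the reals, and so is
  decidable. Both properties are therefore recursively enumerable, and
  Theorem~\ref{thm:main} gives hardness. An approximation as in the
  second statement would decide halting, by comparison with
  $\frac12(\log d-3)$. A bound as in the third would make $C_0>0$
  decidable.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Superactivation showed that a quantum channel with no zero-error capacity
may still be valuable in combination with another. We have seen that
there is no general method for telling whether it is, or for recognising
that a channel has no zero-error capacity in the first place. For
classical channels both questions are settled by inspecting pairs of
input symbols. The failure of computability is also almost complete in
quantitative terms. The guess $\frac12\log d$, which ignores everything
about the channel except its size, is never wrong by more than
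$\frac12\log d$. By Corollary~\ref{cor:main}, no algorithm improves on
this guarantee by more than one and a half bits.

Our result also limits the search for criteria for zero capacity.
Unextendible product bases give one sufficient condition for $C_0=0$.
However, the rational channels with $C_0=0$ are not recursively
enumerable, so any system of finite, mechanically checkable certificates
must miss some of them. For instance, apply Theorem~\ref{thm:main} to a
machine that searches for a contradiction in ZFC. If ZFC is consistent,
the resulting channel has no zero-error capacity, but ZFC cannot prove
this.

The channels constructed here are enormous, and their dimensions grow
with the machine. We do not know whether the problem is undecidable in
some fixed dimension. Their entries must be given exactly, as is natural
for zero-error capacities, which an arbitrarily small amount of
depolarising noise destroys. Finally, our construction depends on
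entangled inputs, and says nothing about whether the Shannon capacity of
a classical graph is computable.

\end{document}
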